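\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Exponential ergodicity of reflected Langevin SDEs\\ with the optimal rate and a polynomial prefactor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Melidonis, Dobson, Altmann, Pereyra and Zygalakis showed that the reflected Langevin stochastic differential equation (SDE) used in low-photon imaging converges in a weighted total variation norm, with an error at most $B(1+V(x))\beta^t$. They assume a smooth convex potential, and $B$ and $\beta$ are unspecified. This paper proves a quantitative form of their theorem for every convex potential on every convex domain, with no smoothness assumption. Any $\beta>e^{-\Lambda}$ is allowed, where $\Lambda$ is the spectral gap, and no $\beta<e^{-\Lambda}$ is possible. At the same time, the mean of $V$ is bounded by a universal constant and $B$ is at most quadratic in the dimension $n$. In total variation and in $L^2$ the rate $\Lambda$ itself is attained. For $m$-strongly convex potentials the prefactor improves to $e^{4\Lambda/m}\sqrt n$, and the order $\sqrt n$ is optimal whatever weight is used. The standard estimates give prefactors $e^{O(\sqrt n)}$ and $n^{\Lambda/(2m)}$ in these two settings.
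\end{abstract}

\noindent{\footnotesize\textbf{Key words.} Reflected Langevin diffusion, exponential ergodicity, log-concave distributions, spectral gap, Harnack inequality, low-photon imaging.}

\section{Introduction}

Bayesian models for low-photon imaging combine a Poisson, binomial or geometric likelihood with a non-negativity constraint and, usually, a non-smooth convex prior. The posterior $\pi$ is then a log-concave distribution on $\R^n_+$, where $n$ is the number of pixels. Melidonis et al.\ \cite{MDAPZ} proposed to sample such distributions by discretising a regularised and reflected Langevin SDE (RSDE). Their main theorem \cite[Theorem 3.4]{MDAPZ} concerns the semigroup $\cP_t$ of this RSDE. If the potential is convex and its gradient is $C^1$ and globally Lipschitz, then there are $V\geq0$, $\beta<1$ and $B<\infty$ such that
\begin{equation}\label{eq:Vunif}
\sup_{|\varphi|\leq 1+V}|\cP_t\varphi(x)-\pi(\varphi)|\leq B(1+V(x))\beta^t\qquad\text{for all $x$ and all } t\geq0.
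\end{equation}

To learn from \eqref{eq:Vunif} how long the process should be run, one must control $\beta$, $B$ and $V$ together. This is difficult in high dimension. The proof in \cite{MDAPZ} uses small sets \cite{MT} and gives no values for $\beta$ or $B$. Moreover, its Lyapunov function $V(x)=\exp(\gamma\sqrt{1+|x|^2})$ forces a large prefactor. Taking $t=0$, $x=0$ and $\varphi=V$ gives $B\geq(\pi(V)-e^\gamma)/(1+e^\gamma)$, which grows exponentially in $\sqrt n$ for a product of exponential laws.

Functional inequalities identify the right rate, namely the spectral gap $\Lambda$. The gap only acts once the law of the process has a density in $L^2(\pi)$, and the time needed to reach this regime determines the prefactor. The usual estimates, recalled in Section \ref{sec:related}, give a prefactor $e^{O(\sqrt n)}$ for convex potentials. For $m$-strongly convex potentials they give $n^{\Lambda/(2m)}$, a power which can be arbitrarily large.

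Our aim is to obtain the optimal rate without these losses. We prove \eqref{eq:Vunif} for every $\beta>e^{-\Lambda}$ with $\pi(1+V)\leq13$ and $B=O(n^2)$. Under strong convexity we obtain $B=O(\sqrt n)$, where the ratio $\Lambda/m$ affects the constant but not the power of $n$. We also prove that the rate, the growth of the weight at infinity and the power $\sqrt n$ cannot be improved. No smoothness is needed, so the results cover the unregularised posterior as well.

Section \ref{sec:problem} introduces the targets and the process. Section \ref{sec:ergodicity} states the main theorem and the lower bounds, and compares them with earlier work. Section \ref{sec:conclusion} lists what remains open. The proofs are in the two appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Target distributions}

We consider probability measures $\pi(dx)\propto e^{-U(x)}dx$ under the following assumption.

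\begin{hypothesis}\label{hyp}
The function $U:\R^n\to(-\infty,+\infty]$ is lower semi-continuous, $0<\int e^{-U}dx<\infty$, and $U-\frac m2|\cdot|^2$ is convex for some $m\geq0$.
\end{hypothesis}

The case $m=0$ contains every log-concave density. In particular it contains the posteriors of \cite{MDAPZ} and their regularised versions $\pi^{\lambda,b}$. The case $m>0$ arises, for instance, when the prior includes a quadratic term.

We write $D$ for the support of $\pi$, which is closed and convex, $\bar x$ for its mean and $\Sigma$ for its covariance matrix. The norm of $L^p(\pi)$ is $\|\cdot\|_p$, the Hilbert--Schmidt norm of a matrix is $\|\cdot\|$, and $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$. The spectral gap $\Lambda$ is the largest constant such that
\begin{equation}\label{eq:poincare}
\Lambda\Var_\pi(f)\leq\int|\nabla f|^2d\pi\qquad\text{for all Lipschitz } f.
\end{equation}
It is known that $\Lambda>0$ \cite{Bobkov} and that $\Lambda\geq m$ \cite{BGLbook}. Linear test functions give $\Lambda\Sigma\preceq I_n$. Hence the effective dimension
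\[
d=\max\{3,\Lambda\tr\Sigma\}
\]
is at most $\max\{3,n\}$.

\subsection{Reflected SDE}

The process is the unique solution in $D$ of the multivalued SDE \cite{Cepa}
\begin{equation}\label{eq:RSDE}
dX_t\in-\partial U(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=x\in D,
\end{equation}
and $\cP_t\varphi(x)=\E[\varphi(X^x_t)]$. Suppose that $U$ is smooth on $\R^n_+$ and infinite outside. Then $\partial U$ is the gradient plus the normal cone, and \eqref{eq:RSDE} is the normally reflected SDE of \cite{MDAPZ,Tanaka}.

The semigroup is reversible with respect to $\pi$, and the norm of $f\mapsto\cP_tf-\pi(f)$ on $L^2(\pi)$ is $e^{-\Lambda t}$. We write $\cP_t(x,\cdot)$ for the law of $X_t^x$ and $q_t(x,\cdot)$ for its density with respect to $\pi$. This density exists for $t>0$ by Proposition \ref{prop:delay} below. Finally, we set
\[
w_t(x)=\mathcal W_2(\cP_t(x,\cdot),\pi),\qquad\text{so that}\qquad w_0(x)^2=\tr\Sigma+|x-\bar x|^2,
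\]
where $\mathcal W_2$ is the quadratic Wasserstein distance.

\section{Quantitative exponential ergodicity}\label{sec:ergodicity}

\subsection{Rate, prefactor and Lyapunov function}

We first describe the argument informally. It has three steps: reaching a bounded Wasserstein distance from $\pi$, converting this into a bound on the $L^2$ norm of the density, and building a Lyapunov function adapted to that bound. Each unit of time spent on the first two steps multiplies the prefactor by $e^\Lambda$, so the constants in these steps matter. The first step is the following estimate.

\begin{proposition}\label{prop:average}
Suppose that Hypothesis \ref{hyp} holds and let $t>1/\Lambda$. If $m>0$, then
\begin{equation}\label{eq:avgstrong}
\int w_t^2\,d\pi\leq 2\,e^{6\Lambda/m}\,e^{-2\Lambda t}\tr\Sigma .
\end{equation}
For every $m\geq0$,
\begin{equation}\label{eq:avgweak}
\int w_t^2\,d\pi\leq 2\,e^{-\Lambda t}\tr\Sigma .
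\end{equation}
\end{proposition}

The main point is the rate $2\Lambda$ in \eqref{eq:avgstrong}, in place of the classical rate $2m$. The auxiliary bound \eqref{eq:avgweak} has only half of this rate. For the second step we show that a Wasserstein bound at time $s$ gives an $L^2$ bound after a delay of at most $s$.

\begin{proposition}\label{prop:delay}
Suppose that Hypothesis \ref{hyp} holds. Let $s\geq0$, and let either $\tau=s$, or $m>0$ and $\tau=1/m$. Then for all $x\in D$ and $u>0$,
\[
\|q_{s+\tau+u}(x,\cdot)\|_2\leq\exp\Big(\frac{w_s(x)^2}{4u}\Big).
\]
\end{proposition}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Hypothesis \ref{hyp} holds and set
\[
K=\min\big\{d^2,\;e^{4\Lambda/m}\sqrt d\,\big\},
\]
with $K=d^2$ if $m=0$. There is a $\sqrt\Lambda$-Lipschitz function $h:D\to[0,\infty)$ with $\pi(e^h)\leq13$ and $h\leq\sqrt\Lambda\,w_0$ for which the following statements hold.
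\begin{enumerate}[(a)]
\item For all $x\in D$ and $t\geq0$,
\begin{equation}\label{eq:TV}
\|\cP_t(x,\cdot)-\pi\|_{TV}\leq Ke^{h(x)}e^{-\Lambda t}.
\end{equation}
In particular, $\pi$ is the only invariant probability measure. If $\Lambda t\geq\log K+h(x)/2$, the right-hand side of \eqref{eq:TV} also bounds $\|q_t(x,\cdot)-1\|_2$.
\item For every $\varepsilon\in(0,1)$ there is a lower semi-continuous $V:D\to[0,\infty)$ with $1+V\leq e^h$ such that \eqref{eq:Vunif} holds with
\[
\beta=e^{-(1-\varepsilon)\Lambda},\qquad B=26\,\varepsilon^{-1/2}K^{1-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}, which also contains the proofs of the two propositions.
\end{proof}

\begin{remark}\label{rem:mixing}
Let $\delta,\eta\in(0,1)$. By part (a) and Markov's inequality, $\|q_t(x,\cdot)-1\|_2\leq\delta$ for all $x$ outside a set of $\pi$-measure at most $\eta$, as soon as
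\[
t\geq\min\Big\{\frac{2\log d}{\Lambda},\;\frac{\log d}{2\Lambda}+\frac4m\Big\}+\frac1\Lambda\log\frac{13}{\delta\eta}.
\]
If $\Lambda/m=o(\log n)$, this time is at most $(1+o(1))\log n/(2\Lambda)$ for fixed $\delta$ and $\eta$. This is the mixing time of the Ornstein--Uhlenbeck process with the same gap.
\end{remark}

\begin{remark}
No Lipschitz constant of $\nabla U$ appears in Theorem \ref{thm:main}. For the models $\pi^{\lambda,b}$ of \cite{MDAPZ}, the bound with $K=d^2$ therefore depends on the regularisation parameters only through $\Lambda$ and $\Sigma$. By the recent solution of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}), $\Lambda$ is within a universal factor of $1/\|\Sigma\|_{\rm op}$. Thus the rate is set by the largest posterior variance, and $d$ is comparable to $\tr\Sigma/\|\Sigma\|_{\rm op}$. Our proofs do not use that result.
\end{remark}

\subsection{Optimality}

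In the first two statements below, $V:D\to[0,\infty)$ is an arbitrary measurable function. They show that no other choice of Lyapunov function gives a better rate or, under strong convexity, a better power of $n$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item Under Hypothesis \ref{hyp}, if \eqref{eq:Vunif} holds, then $\beta\geq e^{-\Lambda}$.
\item Let $U(x)=|x|^2/2$ on $\R^n_+$ with $n>256$, so that $m=1$ and $\Lambda=2$. If \eqref{eq:Vunif} holds with $\beta=e^{-(1-\varepsilon)\Lambda}$ and $\varepsilon\in[0,1)$, then $B\geq(\sqrt n/16)^{1-\varepsilon}$. Moreover,
\[
\int\|\cP_t(x,\cdot)-\pi\|_{TV}\,\pi(dx)\geq\frac34\qquad\text{at}\qquad t=\frac1\Lambda\log\frac{\sqrt n}{16}.
\]
\item Let $U(x)=2x$ on $\R_+$, so that $\Lambda=1$. If $\|\cP_t(x,\cdot)-\pi\|_{TV}\leq M(x)e^{-\Lambda t}$ for all $x,t\geq0$, then $M(x)+M(0)\geq c\,x^{-2}e^{\sqrt\Lambda\,x}$ for $x\geq3$, with a universal $c>0$. Hence the Lipschitz constant of $h$ in \eqref{eq:TV} cannot be lowered.
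\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Both examples satisfy the assumptions of \cite[Theorem 3.4]{MDAPZ}.

\subsection{Related work}\label{sec:related}

For reversible processes, the qualitative equivalence between geometric ergodicity and a spectral gap is classical \cite{BCG,RT}. Quantitative Harris theorems \cite{EGZ} give explicit rates in terms of drift conditions, and these rates are in general smaller than $\Lambda$.

For convex potentials, the closest estimate we know is the case $s=0$ of Proposition \ref{prop:delay}. It is a standard consequence of Wang's Harnack inequality \cite{Wang}; see also \cite{AC}. Together with \eqref{eq:poincare} it gives the total variation bound $\exp(\sqrt\Lambda\,w_0(x)-\Lambda t)$, whose prefactor is at least $e^{\sqrt{\Lambda\tr\Sigma}}$ at every point. The estimates used by Salez \cite{Salez} and by Pedrotti and Salez \cite{PS} to prove cutoff likewise bound the mixing time by a multiple of $\sqrt d/\Lambda$.

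For strongly convex potentials one can first contract at rate $m$ for a time of about $\log n/(2m)$ and then use the gap. This gives the prefactor $n^{\Lambda/(2m)}$. Chafa\"i and Fathi \cite{CF} proved cutoff at time $\log n/(2\Lambda)$ in the rigid case $\Lambda=m$, for the worst starting point in a ball, and asked what survives beyond that case. Remark \ref{rem:mixing} gives the same upper bound whenever $\Lambda/m=o(\log n)$, but only for most starting points. Liang, Mitra and Wibisono \cite{LMW} proved that the mutual information between $X_0$ and $X_t$ decays at rate $2m$. For the stationary process, inequality \eqref{eq:MI} below raises this rate to $2\Lambda$ with a prefactor that is still linear in the dimension.

Several ingredients of our proofs come from earlier work. The link between Harnack inequalities and infimum convolutions is developed in \cite{BGLharnack,BoGL}, and the delay in Proposition \ref{prop:delay} is close in spirit to the local hypercontractivity of \cite{BBG}. The operator in Lemma \ref{lem:witten} and the variance formula that we use are due to Helffer and Sj\"ostrand \cite{HS}. For gradient fields that lemma is classical, and an analogue for differential forms on convex domains appears in \cite{GS}. Our construction of $V$ is a variant of the construction of Lyapunov functions from hitting times \cite{CGZ}.

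\section{Conclusion}\label{sec:conclusion}

We showed that the reflected Langevin SDE of any log-concave distribution satisfies the ergodicity bound of \cite{MDAPZ} at every rate below the spectral gap, with a weight of bounded mean and a polynomial prefactor. The rate and the growth of the weight are optimal. Under strong convexity the power of the dimension is optimal too. Without strong convexity we have not determined the best power in \eqref{eq:TV}; our results place it between $1/2$ and $2$. Like the theorem they refine, the results concern the continuous-time process, and we make no claim about its discretisations.

\appendix

\section{Proof of exponential ergodicity}\label{app:main}

\subsection{Known results and approximation}\label{app:known}

We use the following results of Ambrosio, Savar\'e and Zambotti \cite{ASZ}. Every log-concave $\pi$ has a reversible Markov kernel, defined at every point of its support, which represents the semigroup of the Dirichlet form $\int|\nabla f|^2d\pi$. If log-concave measures $\pi_k$ converge weakly to $\pi$, and points $x_k$ of their supports converge to $x\in D$, then the kernels at time $t$ started from $x_k$ converge weakly to the kernel of $\pi$ started from $x$. The Langevin diffusions of the Moreau--Yosida envelopes of $U$ converge in law to the solution of \eqref{eq:RSDE} \cite{Cepa}. Hence the kernel of \cite{ASZ} is $\cP_t(x,\cdot)$.

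Call $U$ \emph{regular} if it is $C^\infty$ on $\R^n$ and $H=\nabla^2U$ is bounded. In that case the generator is $\cL=\Delta-\langle\nabla U,\nabla\rangle$. The kernel $q_t(x,y)$ is smooth, positive and symmetric, and $\partial_tq=\cL_xq=\cL_yq$. The flow $x\mapsto X_t^x$ is $C^1$, and its Jacobian $J_t(x)$ satisfies
\begin{equation}\label{eq:J}
\dot J_t=-H(X^x_t)J_t,\qquad J_0=I_n,\qquad\text{so that}\qquad\|J_t\|_{\rm op}\leq e^{-mt}.
\end{equation}

For general $U$, let $\pi_\delta$ be the convolution of $\pi$ with $\mathcal N(0,\delta I_n)$. The Hessian of its potential is $\delta^{-1}I_n-\delta^{-2}C$, where $C$ is the covariance matrix of an $(m+\delta^{-1})$-strongly log-concave measure. So this potential is regular and satisfies Hypothesis \ref{hyp} with $m_\delta=m/(1+\delta m)$. Poincar\'e constants are subadditive under convolution, so $\pi_\delta$ satisfies \eqref{eq:poincare} with $\Lambda_\delta=\Lambda/(1+\delta\Lambda)\geq m_\delta$. Its covariance matrix is $\Sigma+\delta I_n$.

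Let $Q_a\phi(y)=\inf_{z\in\R^n}\{\phi(z)+|y-z|^2/(2a)\}$ and $Q_0\phi=\phi$. These operators preserve $C_b(\R^n)$ and satisfy $Q_aQ_b=Q_{a+b}$. For $x,y\in D$, $f,\phi\in C_b(\R^n)$, $t>0$ and $s,\tau$ as in Proposition \ref{prop:delay}, we have
\begin{align}
\mathcal W_2(\cP_t(x,\cdot),\cP_t(y,\cdot))&\leq|x-y|,\label{eq:contract}\\
(\cP_tf(x))^2&\leq\cP_t(f^2)(y)\,e^{|x-y|^2/(2t)},\label{eq:harnack}\\
\log\cP_s\big(e^{Q_{2\tau}\phi}\big)(x)&\leq\cP_s\phi(x).\label{eq:infconv}
\end{align}
For regular potentials, \eqref{eq:contract} follows from \eqref{eq:J}, and \eqref{eq:harnack} is Wang's inequality \cite{Wang}. Furthermore, the measure $\mu=\cP_s(x,\cdot)$ satisfies $\operatorname{Ent}_\mu(f^2)\leq2\sigma\int|\nabla f|^2d\mu$ for every $\sigma\geq\min\{2s,1/m\}$ \cite[Theorem 5.5.2]{BGLbook}. By \cite{BoGL} this implies $\log\int e^{Q_\sigma\phi}d\mu\leq\int\phi\,d\mu$, which gives \eqref{eq:infconv}. All three inequalities pass from $\pi_\delta$ to $\pi$ by weak convergence. Here we use that $2/m\geq1/m_\delta$ for small $\delta$.

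By \eqref{eq:contract}, $\cP_t$ preserves $C_b(D)$, the function $w_t$ is $1$-Lipschitz, and $w_t\leq w_0$.

\subsection{From the Wasserstein distance to the $L^2$ norm}

\begin{proof}[Proof of Proposition \ref{prop:delay}]
Let $f\in C_b(\R^n)$ with $\inf f>0$. Put $r=\tau+u$ and $\psi=\frac12\log\cP_r(f^2)$. Extend $\psi$ from $D$ to $\R^n$ by composing with the projection onto $D$. This projection is $1$-Lipschitz, so \eqref{eq:harnack} gives
\[
\log\cP_rf\leq Q_{2r}\psi=Q_{2\tau}(Q_{2u}\psi)\qquad\text{on }D.
\]
We apply \eqref{eq:infconv}, then an optimal coupling of $\cP_s(x,\cdot)$ and $\pi$, and then Jensen's inequality:
\[
\log\cP_{s+r}f(x)\leq\cP_s(Q_{2u}\psi)(x)\leq\pi(\psi)+\frac{w_s(x)^2}{4u}\leq\log\|f\|_2+\frac{w_s(x)^2}{4u}.
\]
Replacing $f$ by $|f|+c$ and letting $c\downarrow0$, we get $|\cP_{s+r}f(x)|\leq e^{w_s(x)^2/(4u)}\|f\|_2$ for all $f\in C_b(\R^n)$. The claim follows by duality.
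\end{proof}

\subsection{Decay of the averaged Wasserstein distance}

It is enough to prove Proposition \ref{prop:average} for regular $U$, with $\Lambda$ any positive number such that $\Lambda\geq m$ and \eqref{eq:poincare} holds. Indeed, we can then apply it to $(\pi_\delta,\Lambda_\delta,m_\delta)$, writing the starting point as $Y+\sqrt\delta Z$ with independent $Y\sim\pi$ and $Z\sim\mathcal N(0,I_n)$. The general case follows as $\delta\to0$ from the convergence of the kernels, the weak lower semi-continuity of $\mathcal W_2$ and Fatou's lemma. We make these assumptions on $U$ and $\Lambda$ throughout this subsection.

Let $\cA=-\cL+H$ act on $L^2(\pi;\R^n)$. It is a bounded symmetric perturbation of $-\cL$, and hence is self-adjoint. By \eqref{eq:J} and the Feynman--Kac formula,
\[
e^{-t\cA}F(x)=\E[J_t(x)^{T}F(X_t^x)].
\]
In particular, $e^{-t\cA}\nabla f=\nabla\cP_tf$ whenever $f\in C^1$ has a bounded gradient.

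\begin{lemma}\label{lem:witten}
We have $\cA\geq\Lambda$. Thus every $C^1$ vector field $F$ with $F$ and $\nabla F$ in $L^2(\pi)$, whether or not it is a gradient, satisfies
\[
\Lambda\int|F|^2d\pi\leq\int\big(\|\nabla F\|^2+\langle HF,F\rangle\big)d\pi .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the closure in $L^2(\pi;\R^n)$ of the bounded gradients of $C^1$ functions. It is invariant under the self-adjoint operators $e^{-t\cA}$, so $\cA$ splits along $\mathcal G\oplus\mathcal G^\perp$. The spectral theorem for $\cL$ gives $\|\nabla\cP_tf\|_2\leq e^{-\Lambda t}\|\nabla f\|_2$, so $\cA\geq\Lambda$ on $\mathcal G$. The constant fields belong to $\mathcal G$, so every component of a field in $\mathcal G^\perp$ has mean zero. Applying \eqref{eq:poincare} to each component and using $H\succeq0$, we get $\cA\geq\Lambda$ on $\mathcal G^\perp$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:avgstrong}]
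Let $\nu_t=q_t\,\pi\otimes\pi$ be the law of $(X_0,X_t)$ in stationarity. Set $v_t(x,y)=\nabla_y\log q_t(x,y)$ and
\[
\sI(t)=\int\log q_t\,d\nu_t,\qquad \sF(t)=\int|v_t|^2d\nu_t .
\]

\emph{Step 1: finiteness.} By Jensen's inequality and Proposition \ref{prop:delay} with $s=\tau=0$,
\begin{equation}\label{eq:Ibound}
0\leq\sI(t)\leq\int\log\|q_t(x,\cdot)\|_2^2\,\pi(dx)\leq\frac{\tr\Sigma}{t}.
\end{equation}
By duality and symmetry, \eqref{eq:harnack} says that
\[
\int\frac{(q_t(x,y')-q_t(x,y))^2}{q_t(x,y)}\,\pi(dx)\leq e^{|y-y'|^2/(2t)}-1.
\]
Divide by $|y-y'|^2$ and let $y'\to y$ along each coordinate axis. Fatou's lemma gives $\sF(t)\leq n/(2t)$.

\emph{Step 2: two formulas for the same dissipation.} The kernel solves the heat equation in each of its two variables, and this gives
\begin{align*}
(\cL_y-\partial_t)(q\log q)&=q\,|v|^2,\\
(\cL_y-\partial_t)(q|v|^2)&=2q\,\big(\|\nabla_yv\|^2+\langle H(y)v,v\rangle\big),\\
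(\cL_x-\partial_t)(q|v|^2)&=2q\,\|\nabla_xv\|^2 .
\end{align*}
The first identity is the chain rule and the second is Bochner's formula. For the third, note that $q$ and $a=\partial_{y_i}q$ are both annihilated by $\cL_x-\partial_t$. Therefore $(\cL_x-\partial_t)(a^2/q)=2q|\nabla_x(a/q)|^2$, and we sum over $i$.

Let $\chi$ be a smooth, compactly supported, radially non-increasing function equal to $1$ near the origin, and put $\chi_R=\chi(x/R)\chi(y/R)$. Multiply each identity by $\chi_R$, integrate against $\pi\otimes\pi$ and over a compact time interval in $(0,\infty)$, and move the generator onto $\chi_R$. Since $\nabla U$ grows at most linearly, $\cL_x\chi_R$ and $\cL_y\chi_R$ are bounded uniformly in $R\geq1$, and they tend to $0$ pointwise. By Step 1 we can let $R\to\infty$, using dominated convergence on the left and monotone convergence on the right. It follows that $\sI$ and $\sF$ are locally absolutely continuous, and that for almost every $t$ we have $\sI'=-\sF$ and
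\begin{equation}\label{eq:two}
\sG(t):=-\tfrac12\sF'(t)=\int\big(\|\nabla_yv_t\|^2+\langle H(y)v_t,v_t\rangle\big)d\nu_t=\int\|\nabla_xv_t\|^2d\nu_t<\infty .
\end{equation}

\emph{Step 3: freezing the noise.} Fix such a time $t$. For each Brownian path define the vector field
\[
F(y)=v_t(X_t^y,y),\qquad\text{so that}\qquad\nabla F(y)=(\nabla_yv_t)(X_t^y,y)+(\nabla_xv_t)(X_t^y,y)\,J_t(y).
\]
If $Y\sim\pi$ is independent of the Brownian motion, then $(X_t^Y,Y)$ has law $\nu_t$ by reversibility. Hence $\E\int|F|^2d\pi=\sF(t)$, and by \eqref{eq:two} both $F$ and $\nabla F$ are almost surely in $L^2(\pi)$. We apply Lemma \ref{lem:witten} to $F$ and take expectations. Minkowski's inequality, \eqref{eq:J} and the two formulas in \eqref{eq:two} give
\[
\sqrt{\Lambda\sF(t)}\leq\Big(\int\big(\|\nabla_yv_t\|^2+\langle Hv_t,v_t\rangle\big)d\nu_t\Big)^{1/2}+e^{-mt}\Big(\int\|\nabla_xv_t\|^2d\nu_t\Big)^{1/2}=(1+e^{-mt})\sqrt{\sG(t)} .
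\]

\emph{Step 4: integration.} We have shown that $\sF'\leq-2\Lambda c\,\sF$ almost everywhere, where $c(t)=(1+e^{-mt})^{-2}$. The function $c$ is increasing, and $\sI$ vanishes at infinity by \eqref{eq:Ibound}. Therefore
\[
\sI(t)=\int_t^\infty\sF(r)\,dr\leq\frac{\sF(t)}{2\Lambda c(t)},
\]
that is, $\sI'\leq-2\Lambda c\,\sI$. We integrate this from time $1/\Lambda$, using $c(t)\geq1-2e^{-mt}$ and \eqref{eq:Ibound}:
\begin{equation}\label{eq:MI}
\sI(t)\leq e^{2+4\Lambda/m}\,e^{-2\Lambda t}\,\Lambda\tr\Sigma,\qquad t\geq1/\Lambda .
\end{equation}
Talagrand's inequality $\mathcal W_2(\mu,\pi)^2\leq\frac2m\mathrm{KL}(\mu\,|\,\pi)$ \cite{OV} gives $\int w_t^2d\pi\leq2\sI(t)/m$. Since $\Lambda\geq m$, we have $e^2\Lambda/m\leq e^{2\Lambda/m}$, and \eqref{eq:avgstrong} follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:avgweak}]
On $L^2(\pi;\R^{n\times n})$, let $\cA$ act on each column and set $\cB M=\cA M+MH$. The operator $\cB$ is self-adjoint, and $\cB\geq\cA\geq\Lambda$ because $H\succeq0$. Hence $\cB^{-1}\leq\cA^{-1}$. The Feynman--Kac formula now reads $e^{-t\cB}M(x)=\E[J_t^TM(X^x_t)J_t]$. For the coordinate function $x_i$, whose gradient is $e_i$,
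\[
\Var_\pi(x_i)=\int_0^\infty\langle\nabla x_i,\nabla\cP_tx_i\rangle_{L^2}\,dt=\langle e_i,\cA^{-1}e_i\rangle_{L^2}.
\]
For $t\geq1/\Lambda$ and $a\geq\Lambda$ we have $e^{-ta}\leq\Lambda e^{-\Lambda t}/a$. It follows that
\[
\int\E\|J_t\|^2d\pi=\langle I_n,e^{-t\cB}I_n\rangle_{L^2}\leq\Lambda e^{-\Lambda t}\langle I_n,\cA^{-1}I_n\rangle_{L^2}=\Lambda e^{-\Lambda t}\tr\Sigma .
\]
For each Brownian path, apply \eqref{eq:poincare} to the components of $x\mapsto X_t^x$. This gives
\[
\int w_t^2d\pi\leq\E\iint|X_t^x-X_t^y|^2\pi(dx)\pi(dy)\leq\frac2\Lambda\int\E\|J_t\|^2d\pi\leq2e^{-\Lambda t}\tr\Sigma .\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

We return to general $U$. Replacing $X_t$ by $\sqrt\Lambda X_{t/\Lambda}$ leaves $d$ and $\Lambda/m$ unchanged, so we may assume that the spectral gap is $\Lambda=1$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $K=d^2$, take $s=\tau=\log d$. Otherwise take $s=\frac12\log d+3/m$ and $\tau=1/m$. In both cases $s>1$ and $e^{s+\tau}=K$. Define $h=w_s$. This function is $1$-Lipschitz and satisfies $h\leq w_0$. By Proposition \ref{prop:average}, $\pi(h^2)\leq2$.

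Bobkov and Ledoux \cite{BL} showed that, under \eqref{eq:poincare} with $\Lambda=1$, every $1$-Lipschitz $h$ satisfies $\pi(e^{p(h-\pi(h))})\leq(2+p)/(2-p)$ for $0\leq p<2$. Thus
\begin{equation}\label{eq:expmoment}
\pi(e^h)\leq3e^{\sqrt2}\leq13,\qquad e^h\in L^p(\pi)\ \text{ for all }p<2.
\end{equation}

Fix $x\in D$ and let $T=\log K+h(x)/2$. Proposition \ref{prop:delay} with $u=h(x)/2$ gives
\begin{equation}\label{eq:qT}
\|q_T(x,\cdot)\|_2\leq e^{h(x)/2}.
\end{equation}
This also holds if $h(x)=0$, since then $\cP_s(x,\cdot)=\pi$. For $t\geq T$ the spectral gap yields
\[
\|q_t(x,\cdot)-1\|_2\leq e^{-(t-T)}e^{h(x)/2}=Ke^{h(x)-t},
\]
and this implies \eqref{eq:TV}. For $t<T$ the right-hand side of \eqref{eq:TV} exceeds $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $\rho=1-\varepsilon$. Let $\mathcal S$ be the set of lower semi-continuous functions $g$ on $D$ such that
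\[
0\leq g\leq e^h\qquad\text{and}\qquad g\leq e^{\rho t}\cP_tg\quad\text{for all }t\geq0.
\]
This set contains the constant $1$ and is closed under arbitrary pointwise suprema. So it has a largest element $\Psi\geq1$, and we define $V=\Psi-1$. By the semigroup property, $t\mapsto e^{\rho t}\cP_t\Psi(x)$ is non-decreasing for every $x$.

\emph{Step 1: $\|\Psi\|_2\leq13\varepsilon^{-1/2}$.} By \eqref{eq:expmoment}, $\Psi\in L^p(\pi)$ for $1\leq p<2$. By Riesz--Thorin interpolation, the map $f\mapsto\cP_1f-\pi(f)$ has norm at most $c_p=2^{2/p-1}e^{-(2-2/p)}$ on $L^p(\pi)$. Hence
\[
\|\Psi\|_p\leq e^\rho\|\cP_1\Psi\|_p\leq e^\rho\big(\pi(\Psi)+c_p\|\Psi\|_p\big).
\]
As $p\uparrow2$ we have $e^\rho c_p\to e^{-\varepsilon}<1$. So $\|\Psi\|_p$ stays bounded and $\Psi\in L^2(\pi)$. The spectral gap then gives, for all $t\geq 0$,
\[
e^{-2\rho t}\|\Psi\|_2^2\leq\|\cP_t\Psi\|_2^2\leq\pi(\Psi)^2+e^{-2t}\big(\|\Psi\|_2^2-\pi(\Psi)^2\big).
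\]
The outer expressions agree at $t=0$. Comparing their derivatives there gives $\varepsilon\|\Psi\|_2^2\leq\pi(\Psi)^2\leq13^2$.

\emph{Step 2: a bound by $e^h$.} Let $\varphi\in C_b(D)$ with $|\varphi|\leq\Psi$. Set $\bar\varphi=\varphi-\pi(\varphi)$ and
\[
g=B^{-1}\sup_{t\geq0}e^{\rho t}|\cP_t\bar\varphi|.
\]
This function is lower semi-continuous, being a supremum of continuous functions. Fix $x$ and let $T$ be as in \eqref{eq:qT}. For $t\geq T$,
\[
e^{\rho t}|\cP_t\bar\varphi(x)|\leq e^{\rho t}e^{-(t-T)}\|q_T(x,\cdot)\|_2\|\Psi\|_2\leq e^{\rho T}\|q_T(x,\cdot)\|_2\|\Psi\|_2 .
\]
For $t\leq T$, the monotonicity noted above gives
\[
e^{\rho t}|\cP_t\bar\varphi(x)|\leq e^{\rho T}\big(\cP_T\Psi(x)+\pi(\Psi)\big)\leq2e^{\rho T}\|q_T(x,\cdot)\|_2\|\Psi\|_2 .
\]
By \eqref{eq:qT}, $e^{\rho T}\|q_T(x,\cdot)\|_2\leq K^\rho e^{h(x)}$. With Step 1 and the definition of $B$, this shows that $g\leq e^h$.

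\emph{Step 3: a bound by $\Psi$.} Fix $r\geq0$. For $t\geq r$,
\[
e^{\rho t}|\cP_t\bar\varphi|\leq e^{\rho r}\cP_r\big(e^{\rho(t-r)}|\cP_{t-r}\bar\varphi|\big)\leq Be^{\rho r}\cP_rg .
\]
For $t\leq r$ we use $|\bar\varphi|\leq14\Psi\leq B\Psi$ and monotonicity, which give $e^{\rho t}|\cP_t\bar\varphi|\leq Be^{\rho r}\cP_r\Psi$. Thus $g\leq e^{\rho r}\cP_r\max\{g,\Psi\}$. Together with Step 2, this shows that $\max\{g,\Psi\}\in\mathcal S$. Since $\Psi$ is the largest element of $\mathcal S$, we conclude that $g\leq\Psi$.

This is \eqref{eq:Vunif} for bounded continuous test functions. To finish, write $\Psi$ as an increasing limit of bounded continuous functions $\Psi_k\geq1$, and let $\mu=\cP_t(x,\cdot)-\pi$. Then
\[
\int\Psi_k\,d|\mu|=\sup\{\mu(\varphi):\varphi\in C_b(D),\ |\varphi|\leq\Psi_k\}\leq B\Psi(x)e^{-\rho t}.
\]
Monotone convergence gives the same bound for $\int\Psi\,d|\mu|$, which is the left-hand side of \eqref{eq:Vunif}.
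\end{proof}

\section{Proof of optimality}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $\Psi=1+V$ and $k_t=|q_t-1|$. The kernel $k_t$ is symmetric almost everywhere, and \eqref{eq:Vunif} says that $\int k_t(x,y)\Psi(y)\pi(dy)\leq B\beta^t\Psi(x)$. As in the Schur test, we use
\[
2|f(x)f(y)|\leq f(x)^2\frac{\Psi(y)}{\Psi(x)}+f(y)^2\frac{\Psi(x)}{\Psi(y)}
\]
to obtain
\begin{equation}\label{eq:schur}
\iint k_t(x,y)\,|f(x)f(y)|\,\pi(dx)\pi(dy)\leq B\beta^t\|f\|_2^2 .
\end{equation}
The left-hand side is at least $\langle f,\cP_tf-\pi(f)\rangle_{L^2}$. Hence $e^{-\Lambda t}\leq B\beta^t$ for all $t>0$, and so $\beta\geq e^{-\Lambda}$.

(ii) The coordinates of the process are distributed as the absolute values of independent Ornstein--Uhlenbeck processes. The one-dimensional eigenfunctions are the even Hermite polynomials. So $\Lambda=2$, with eigenfunction $g(z)=(z^2-1)/\sqrt2$. Under the one-dimensional stationary law, $g$ has mean $0$, variance $1$ and fourth moment $15$.

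Let $S(x,y)=\sum_ig(x_i)g(y_i)$, and choose $t>0$ with $e^{-2t}=16/\sqrt n$. Under $\pi\otimes\pi$, the statistic $S$ has mean $0$ and variance $n$. Under $q_t\,\pi\otimes\pi$, it has mean $16\sqrt n$ and variance at most $15n$. By Chebyshev's inequality, the event $\{S>8\sqrt n\}$ has probability at most $1/64$ under the first law and at least $49/64$ under the second. Therefore
\[
\int\|\cP_t(x,\cdot)-\pi\|_{TV}\,\pi(dx)=\frac12\iint k_t\,d\pi\,d\pi\geq\frac34 .
\]
Taking $f=1$ in \eqref{eq:schur} gives $B\geq\beta^{-t}=(\sqrt n/16)^{1-\varepsilon}$.

(iii) The value $\Lambda=1$ for this exponential law is classical \cite{BL}. Let $x\geq3$, $z=x-1$ and $t=x^2$. Drive the solutions started from $0$, $z$ and $x$ by the same Brownian motion, so that $X^0\leq X^z\leq X^x$. Let $E$ be the event that $X^z$ does not reach $0$ by time $t$ and that $X^z_t\in(1,2]$. On $E$ we have $X_t^0\leq2<X_t^z+1=X^x_t$. Thus
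\[
\mathbb P(E)\leq\mathbb P(X^x_t>2)-\mathbb P(X^0_t>2)\leq(M(x)+M(0))e^{-t}.
\]
Girsanov's theorem and the reflection principle give
\[
\mathbb P(E)=\int_1^2e^{z-y-t}\,\frac{e^{-(z-y)^2/(4t)}}{\sqrt{4\pi t}}\,\big(1-e^{-zy/t}\big)\,dy .
\]
On the range of integration, $(z-y)^2\leq t$ and $zy/t\geq1/(2x)$. Hence $\mathbb P(E)\geq c\,x^{-2}e^{x-t}$, and the claim follows.
\end{proof}

\end{document}
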